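# Zeroth-Order Langevin Sampling Across Discontinuities: Three Limit Laws and the Cost of Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Discontinuous and rule-based forward models are a standard reason to sample without gradients, yet the theory of zeroth-order Langevin Monte Carlo assumes a continuous potential. We determine what the variance-reduced sampler of Sahin, Sharif and Hashemi converges to when the potential jumps by $J$ across a smooth hypersurface of a flat torus of any dimension. The answer depends on how the finite-difference radius $\mu$ compares with the step size $\gamma$. The sampler is consistent for all such potentials if and only if $\mu/\sqrt\gamma\to\infty$, and in that regime we prove a non-asymptotic error bound. When $\gamma\ll\mu\ll\sqrt\gamma$, it converges in total variation to a different law. Without variance reduction, the Boltzmann factor $e^{-J}$ is replaced by $1/(1+J)$, for every batch size. With variance reduction, it is replaced by $(1+\beta J)/(1+(1+\beta)J)$ for an explicit $\beta>0$, so an arbitrarily large penalty has only a bounded effect. When $\mu\ll\gamma$, the jump is ignored. Finally, a one-line change to the finite difference repairs the middle regime for the plain estimator, and no change of that form repairs it for the variance-reduced one.

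## 1 Introduction

Consider a target $\pi\propto e^{-f-h}$ in which the likelihood potential $f$ can only be evaluated and the prior enters through its score $-\nabla h$. Sahin, Sharif and Hashemi (2026) sample from it by Langevin Monte Carlo with step size $\gamma$. They estimate $\nabla f$ by zeroth-order (ZO) finite differences at radius $\mu$, and reuse past estimates through the PAGE recursion of Li et al. (2021). Among their motivating applications are discontinuous physics and rule-based forward models. Their theorems require $f$ and $\nabla f$ to be Lipschitz, which excludes both. We ask the question that this leaves open: *what does the sampler converge to when $f$ jumps?*

One would expect the answer to be $\pi$. Whether or not $f$ is continuous, the finite difference is unbiased for the gradient of the Gaussian smoothing $f_\mu$, and $e^{-f_\mu}\to e^{-f}$ almost everywhere as $\mu\to0$.

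Our **first main contribution** is to show that there are three different answers. Where $f$ jumps up by $J$, the limiting density is multiplied by the following factor.

| Regime as $\gamma,\mu\to0$ | Plain estimator | Variance-reduced estimator |
|---|---|---|
| $\sqrt\gamma\ll\mu$ | $e^{-J}$ | $e^{-J}$ |
| $\gamma\ll\mu\ll\sqrt\gamma$ | $\dfrac1{1+J}$ | $\dfrac{1+\beta J}{1+(1+\beta)J}$ |
| $\mu\ll\gamma$ | $1$ | $1$ |

The last two rows contain parameter choices that are used in practice. Sahin et al. take $\mu=10^{-4}$ with $\gamma=5\times10^{-6}$ for MRI, and with $\gamma=0.1$ for a toy problem. Those forward models are continuous, so our results do not contradict their experiments. They do warn against carrying such settings over to a discontinuous model.

Our **second main contribution** is a convergence rate in the first regime. To our knowledge it is the first guarantee for ZO Langevin sampling from a discontinuous density.

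In detail, we prove the following.

- The error is $O(\mu+\gamma p^{-3/2}\mu^{-2}+(N\gamma)^{-1})$ after $N$ iterations, uniformly in the refresh probability $p$ and the batch sizes (Theorem 1).
- The limits in the table hold in total variation, for curved interfaces and for jumps that vary along them (Theorem 2).
- The condition $\mu/\sqrt\gamma\to\infty$ is necessary and sufficient for consistency (Theorem 3).
- Exponentiating the finite difference repairs the middle regime when $p=1$ (Corollary 2).

Appendix A discusses earlier work, and Appendix B contains all proofs.

## 2 Preliminaries

### 2.1 Variance-Reduced Zeroth-Order Sampling

For a *probe* direction $u\in\mathbb R^d$, let
$$\zeta(x,u)=\frac{f(x+\mu u)-f(x)}{\mu}\,u .$$
For $u\sim\mathcal N(0,I)$ its mean is $\nabla f_\mu(x)$, where $f_\mu(x)=\mathbb Ef(x+\mu u)$ (Nesterov and Spokoiny, 2017).

Let $u_k^i$ and $\xi_k$ be independent standard Gaussian vectors. Let $I_0=1$, and let $I_1,I_2,\dots$ be independent Bernoulli($p$) variables with $p\in(0,1]$. For batch sizes $b,b'\ge1$, the sampler is
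$$g_k=\begin{cases}\frac1b\sum_{i\le b}\zeta(x_k,u_k^i),&I_k=1,\\[2pt] g_{k-1}+\frac1{b'}\sum_{i\le b'}\big(\zeta(x_k,u_k^i)-\zeta(x_{k-1},u_k^i)\big),&I_k=0,\end{cases}$$
$$x_{k+1}=x_k-\gamma\big(g_k+\nabla h(x_k)\big)+\sqrt{2\gamma}\,\xi_k .$$
This is the ZO-APMC algorithm of Sahin et al. with an exact prior score and no annealing. The case $p=1$ is the plain batched estimator.

The initial point is independent of the other variables and has a fixed bounded density. The output is a uniformly chosen iterate, with law $\bar\nu=\frac1N\sum_{k=0}^{N-1}\mathrm{Law}(x_k)$. A sequence of parameters is *vanishing* if $\gamma\to0$, $\mu\to0$ and $N\gamma\to\infty$.

### 2.2 Discontinuous Black-Box Potentials

We work on a flat torus $\mathbb T$ of any dimension $d$ and side length, so that no tail conditions are needed. Let $\Sigma\subset\mathbb T$ be a nonempty compact smooth embedded hypersurface without boundary, with a smooth unit normal $n$. It may have several components.

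Call a function *piecewise smooth* if it is smooth off $\Sigma$, and it and all its derivatives are bounded there. Subscripts $\pm$ denote one-sided limits on $\Sigma$, with $n$ pointing to the $+$ side.

**Assumption 1.** The function $h$ is smooth, $f$ is piecewise smooth, and the jump $J=f_+-f_-$ is positive on $\Sigma$. On $\Sigma$ itself, $f=f_-$.

### 2.3 Stationarity Across an Interface

Relative Fisher information is not a useful criterion here. Every iterate after $x_0$ has a smooth positive density while $\pi$ jumps, so their relative Fisher information is infinite. We describe the limit law directly instead.

Given a smooth function $W>0$ on $\Sigma$, let $\pi_W$ be the piecewise smooth probability density $\rho$ whose current $\mathbf j=\nabla\rho+\rho\nabla(f+h)$ satisfies
$$\operatorname{div}\mathbf j=0\ \text{ off }\Sigma,\qquad \mathbf j_+\cdot n=\mathbf j_-\cdot n,\qquad \rho_+=W\rho_- .\tag{1}$$
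Lemma 1 shows that $\pi_W$ exists and is unique. The target is $\pi=\pi_{e^{-J}}$. The law $\pi_1$ corresponds to Langevin dynamics with the almost-everywhere gradient, which does not see the jump.

If $f=f_0+J\mathbf 1_D$ with $f_0$ smooth and $J,W$ constant, then simply $\pi_W\propto e^{-f_0-h}\,W^{\mathbf 1_D}$.

## 3 Methods

### 3.1 Sampling with Wide Probes

When $\mu\gg\sqrt\gamma$, the chain takes many steps to cross the layer in which probes detect the jump. It then follows the smoothed potential closely.

**Theorem 1.** *Under Assumption 1, for every smooth $\psi$ there is a constant $C$, independent of $\gamma,\mu,N,p,b,b'$, such that*
$$|\bar\nu(\psi)-\pi(\psi)|\le C\Big(\mu+\frac{\gamma}{p^{3/2}\mu^2}+\frac1{N\gamma}\Big).$$

Substituting parameters gives the next statement.

**Corollary 1.** *For fixed $p,b,b'$, the choice $\mu=\varepsilon$, $\gamma=\varepsilon^3$ gives error $O(\varepsilon)$ with $O(\varepsilon^{-4})$ function evaluations. The schedule in Theorem 1 of Sahin et al., namely $\gamma\asymp N^{-3/4}$, $p\asymp N^{-1/4}$, $\mu\asymp N^{-1/8}$, gives error $O(N^{-1/8})$.*

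### 3.2 Sampling with Narrow Probes

When $\mu\ll\sqrt\gamma$, the chain usually steps over the layer. On the rare occasions when it lands inside, it is displaced by about $\gamma/\mu$, much more than a diffusion step. The recursion prolongs this displacement.

To quantify this, let $A_k$ be the average of $\zeta(x_k,u_k^i)$ over the batch used at step $k$, and let $A_k'=\frac1{b'}\sum_{i\le b'}\zeta(x_k,u_{k+1}^i)$. Let $G_k$ be the number of consecutive zeros at the start of $I_{k+1},I_{k+2},\dots$. The recursion adds $A_k$ and then subtracts $A'_k$, which uses different probes. The mismatch stays in the estimator for $G_k$ steps. The total contribution of $x_k$ is therefore
$$D_k=A_k+G_k(A_k-A_k').$$

At distance $\mu|\tau|$ from a flat unit jump, the normal component of $\mu D_k$ has the law of
$$X_\tau=a+G(a-a').$$
Here $a,a',G$ are independent, and $\mathbb P(G=j)=p(1-p)^j$ for $j\ge0$. The variables $a$ and $a'$ are averages of independent copies of $Z\mathbf 1\{Z>|\tau|\}$ with $Z\sim\mathcal N(0,1)$. The average $a'$ has $b'$ terms, while $a$ has $b$ terms with probability $p$ and $b'$ terms otherwise. Writing $X^\pm$ for positive and negative parts, define
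$$\beta=\beta(p,b,b')=\int_{\mathbb R}\mathbb E X_\tau^-\,d\tau .$$
This constant measures displacement in the wrong direction, towards higher potential.

**Proposition 1.** *The sequence $y_k=x_k-\gamma(1+G_k)(g_k-A_k)$ satisfies*
$$y_{k+1}=y_k-\gamma\big(D_k+\nabla h(x_k)\big)+\sqrt{2\gamma}\,\xi_k .\tag{2}$$
*Moreover $\int\mathbb EX_\tau^+d\tau=1+\beta<\infty$. If $p=1$ then $\beta=0$, and for all $p,b,b'$,*
$$\beta\ge\frac{3(1-p)^2}{2p\,(b'+1)} .\tag{3}$$

We can now state the main result.

**Theorem 2.** *Let Assumption 1 hold, fix $p,b,b'$, and take a vanishing sequence of parameters. The following limits hold in total variation.*

*(a) If $\mu/\sqrt\gamma\to\infty$, then $\bar\nu\to\pi$.*

*(b) If $\mu/\sqrt\gamma\to0$ and $\mu/\gamma\to\infty$, then $\bar\nu\to\pi_{R(J)}$, where*
$$R(J)=\frac{1+\beta J}{1+(1+\beta)J}.$$

*(c) If $\mu/\gamma\to0$, then $\bar\nu\to\pi_1$.*

Informally, if $\rho_0$ is the density at the interface, downhill displacements raise the density on the low side by $(1+\beta)J\rho_0$. Uphill displacements raise it on the high side by $\beta J\rho_0$. The ratio of the two resulting densities is $R(J)$.

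**Remark 1.** For $p=1$, the factor $1/(1+J)$ does not depend on $b$, so no fixed batch size reduces this bias. For $p<1$, we have $R(J)>\beta/(1+\beta)$ for all $J$. By (3), this lower bound tends to $1$ as $p\to0$ with $b'$ fixed, uniformly in $b$. Stronger variance reduction therefore erases the jump.

**Remark 2.** If $J$ is not constant on some component of $\Sigma$, then $\pi_{R(J)}$ has the wrong score even away from $\Sigma$. Otherwise $\pi_{R(J)}/\pi$ would be locally constant off $\Sigma$, and $R(J)e^J$ would be locally constant on $\Sigma$. But $R(J)e^J$ is strictly increasing in $J$.

Theorem 2 leaves out the borderline scalings $\mu\asymp\gamma$ and $\mu\asymp\sqrt\gamma$. The sampler is inconsistent there too.

**Theorem 3.** *Fix $p,b,b'$ and a vanishing sequence of parameters. Then $\bar\nu\to\pi$ weakly for every $(\Sigma,f,h)$ satisfying Assumption 1 if and only if $\mu/\sqrt\gamma\to\infty$. If $\liminf\mu/\sqrt\gamma=0$, convergence to $\pi$ fails for every such $(\Sigma,f,h)$.*

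Knowing the exact bias lets us invert it. Let $\Psi$ be odd, strictly increasing and $C^1$, smooth on $(0,\infty)$, with $\Psi'(0)=1$. Replace $\zeta(x,u)$ by $\mu^{-1}\Psi\big(f(x+\mu u)-f(x)\big)u$.

**Corollary 2.** *In the regime of Theorem 2(b), the modified sampler converges in total variation to $\pi_{R(\Psi(J))}$. For $p=1$ and $\Psi(t)=\operatorname{sgn}(t)(e^{|t|}-1)$, this limit is $\pi$. For $p<1$, no such $\Psi$ gives the limit $\pi$ if $\max J\ge\log(1+1/\beta)$.*

The correction needs no knowledge of $\Sigma$ or $J$, and no extra evaluations.

## 4 Example

Suppose the forward model is a single rule, $\mathbf 1_D(x)$, observed in Gaussian noise of variance $0.05$, and the observation is $0$. Then $f=10\cdot\mathbf 1_D$. If $D$ has prior probability $1/2$, then $\pi_W(D)=W/(1+W)$. The values below follow from Theorem 2 and (3); they are not simulations.

| Sampler | Limiting probability of $D$ |
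|---|---|
| Exact posterior, or $\sqrt\gamma\ll\mu$ | $4.5\times10^{-5}$ |
| $\gamma\ll\mu\ll\sqrt\gamma$, $p=1$, any $b$ | $1/12$ |
| $\gamma\ll\mu\ll\sqrt\gamma$, $p=0.1$, $b'=1$, any $b$ | more than $0.46$ |
| $\mu\ll\gamma$ | $1/2$ |

In the third row, the variance-reduced sampler nearly returns the prior, although the data almost rule out $D$.

## 5 Conclusion

For a discontinuous potential, the finite-difference radius decides which distribution ZO Langevin Monte Carlo samples. It must be large compared with the diffusion step $\sqrt\gamma$. Between the scales $\gamma$ and $\sqrt\gamma$ the bias has a closed form, and recursive variance reduction enlarges it.

We have not identified the limits at the two borderline scalings, and we do not track how the constant in Theorem 1 depends on $d$. Intersecting interfaces and unbounded domains also remain open.

## A Comparison to Related Work

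### A.1 Zeroth-Order and Non-Smooth Sampling

Roy et al. (2022) and Sahin et al. (2026) analyze ZO Langevin sampling for smooth potentials. Chatterji et al. (2020), Nakakita (2023) and Johnston and Sabanis (2023) allow the *gradient* to be discontinuous, but not the potential. The sharper complexity results of Chewi and Wibisono (2026) and Vence-Nogueira (2026) assume smoothness and Lipschitz continuity, respectively.

Andrieu et al. (2025) treat Gaussian smoothing of discontinuous objectives for optimization, where the question of a limiting density does not arise. Metropolis-type methods, such as that of Nishimura et al. (2020), handle jumps exactly. They use values of the full potential, whereas the sampler studied here uses only the score of the prior.

### A.2 Skew Diffusions

Limits of the form (1) belong to the theory of skew diffusions. For exact one-dimensional diffusions, concentrating a drift at a point produces the exponential factor; this is due to Portenko and to Le Gall (1984), see also Bobrowski and Pilipenko (2026). It corresponds to sending $\gamma\to0$ before $\mu\to0$.

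The closest precedent for Theorem 2(b) is the theory of lattice walks perturbed on a fixed set (Harrison and Shepp, 1981; Iksanov and Pilipenko, 2015; Pilipenko, 2026). There too the skewness is determined by mean positive and negative displacements. In our setting the layer is thinner than a step, the displacements are much longer than a step, the estimator has memory, and the interface is curved.

The proofs borrow three general techniques: Poisson equations for time averages (Mattingly et al., 2010), perturbed test functions (Papanicolaou et al., 1977), and virtual iterates (Mania et al., 2017).

## B Theoretical Results

**Notation.** Functions on $\mathbb T$ are viewed as periodic functions on $\mathbb R^d$. Put $s=\sqrt\gamma$ and $v_k=g_k+\nabla h(x_k)$. Write $\overline{\mathbb E}Y_k=\frac1N\sum_{k<N}\mathbb EY_k$, and define $\overline{\mathbb P}$ in the same way. The standard normal distribution function is $\Phi$. The heat semigroup is $P_\theta\phi(x)=\mathbb E\phi(x+\sqrt{2\theta}\,\xi)$, so that
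$$P_\gamma\phi-\phi=\int_0^\gamma P_\theta\Delta\phi\,d\theta .\tag{4}$$

Let $\delta(x)=\operatorname{dist}(x,\Sigma)$. Fix $r_0>0$ so that $x=z+r\,n(z)$, with $z\in\Sigma$ and $|r|<4r_0$, are smooth coordinates near $\Sigma$. Fix a smooth cutoff $\chi(r)\in[0,1]$ equal to $1$ for $|r|\le r_0$ and to $0$ for $|r|\ge2r_0$. Set
$$\omega_t=\frac{t}{(t+\delta)^2},\qquad \Lambda_t=1+\sup_{a>t}\frac{\bar\nu(\delta\le a)}{a}.$$

Off $\Sigma$, let $\mathcal L\phi=\Delta\phi-\nabla(f+h)\cdot\nabla\phi$. Let $\mathcal D_W$ be the set of continuous, piecewise smooth $\phi$ with $W\partial_n\phi_+=\partial_n\phi_-$.

Positive constants $c,C$ may depend on $\mathbb T,\Sigma,f,h$, the law of $x_0$, and a fixed test function. In Sections B.4 and B.5 they may also depend on $p,b,b'$.

### B.1 Lemmas

**Lemma 1.** *Problem (1) has a unique piecewise smooth probability solution $\pi_W$. For each smooth $\psi$ there is $\phi\in\mathcal D_W$ with $\mathcal L\phi=\psi-\pi_W(\psi)$. Hence a probability measure $\nu$ with $\nu(\Sigma)=0$ and $\nu(\mathcal L\phi)=0$ for all $\phi\in\mathcal D_W$ equals $\pi_W$.*

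*Proof.* We use two classical facts about uniformly elliptic divergence-form equations with piecewise smooth coefficients.

- $H^1$ solutions with piecewise smooth data are continuous and piecewise smooth (McLean, 2000, Theorem 4.20, with interior regularity).
- If the operator annihilates constants, a weak subsolution that attains an interior maximum is constant (Gilbarg and Trudinger, 2001, Theorem 8.19).

Let $w=W(z)^{\chi(r)\mathbf 1\{r>0\}}$, and let $B=\nabla(f+h+\log w)$ off $\Sigma$. On $H^1(\mathbb T)$ define
$$\mathfrak a(\phi,q)=\int(\nabla\phi\cdot\nabla q+q\,B\cdot\nabla\phi)\,w .$$
The equation $\mathfrak a(\phi,q)=-\int\psi qw$ for all $q$ is the weak form of $\mathcal L\phi=\psi$ with $\phi\in\mathcal D_W$. Also $\mathfrak a(\phi,q)=\int\nabla\phi\cdot\mathbf j$ for $\rho=qw$, so $\mathfrak a(\cdot,q)=0$ is the weak form of (1).

By the maximum principle, the kernel of $\mathcal L$ consists of the constants. Gårding's inequality and Rellich's theorem give the Fredholm alternative. Thus the adjoint kernel is spanned by one function $q$, and $\mathcal L\phi=\psi$ is solvable exactly when $\int\psi qw=0$. The maximum principle also shows that no nonzero $\psi\ge0$ lies in the range, so $q$ does not change sign. Normalizing $qw$ gives $\pi_W$. ∎

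**Lemma 2.** *Let $t,\sigma,\mu\in(0,1]$ and $u\sim\mathcal N(0,I)$.*

*(a) We have $\bar\nu(\omega_t)\le2\Lambda_t$ and $\omega_t(y)\le(1+|x-y|/t)^2\omega_t(x)$. Hence $c\,\omega_t\le P_\theta\omega_t\le C\omega_t$ for $\theta\le t^2$.*

*(b) If $t\le\sigma$, then $\mathbb E[1+|u|^2;\ \delta(x+\sigma u)\le t]\le Ct\,\omega_\sigma(x)$.*

*(c) The function $F_t=\chi(r)(\sqrt{t^2+r^2}-t)$ satisfies $0\le F_t\le\delta$, $|\nabla F_t|\le C$ and $-CI\preceq\nabla^2F_t\preceq C(1+\omega_t)I$. For $t\ge s$,*
$$P_\gamma F_t-F_t\ge\gamma\big(c\,t^{-1}\mathbf 1\{\delta\le t\}-C\big).$$

*(d) We have $|\zeta(x,u)|\le C|u|^2+C\mu^{-1}|u|\mathbf 1\{\delta(x)\le\mu|u|\}$. Off $\Sigma$,*
$$\nabla f_\mu=\nabla f+\chi\,\mu^{-1}J(z)\,\Phi'(r/\mu)\,n(z)+O(\mu+\mu\omega_\mu).$$

*Proof.* (a) Use $\bar\nu(\omega_t)=\int_0^\infty2t(t+a)^{-3}\bar\nu(\delta\le a)\,da$ and $\bar\nu(\delta\le a)\le\Lambda_t(t+a)$. The second claim holds because $\delta$ is 1-Lipschitz.

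(b) Tile $\mathbb R^d$ by cubes of side $\sigma$. The set $\{\delta\le t\}$ fills a fraction at most $Ct/\sigma$ of each cube, and lies at distance at least $\delta(x)-t$ from $x$. Sum the Gaussian weights of the cubes that it meets.

(c) Differentiation gives $\nabla^2F_t=\chi\,t^2(t^2+r^2)^{-3/2}nn^\top+O(1)$. So $\Delta F_t\ge ct^{-1}\mathbf 1\{\delta\le2t\}-C$, and (4) applies.

(d) The first claim follows from
$$|f(x)-f(y)|\le C|x-y|+C\mathbf 1\{\delta(x)\le|x-y|\}.\tag{5}$$
For the second, the event $\mu|u|>r_0$ contributes $O(\mu)$. If $\mu|u|<\delta(x)$, then $\zeta=(\nabla f\cdot u)u+O(\mu|u|^3)$. In the remaining case, with $\tau=r/\mu$,
$$\zeta=\mu^{-1}J(z)\big(\mathbf 1\{r(x+\mu u)>0\}-\mathbf 1\{\tau>0\}\big)u+O(|u|^2).$$
The remainder contributes $C\,\mathbb E[|u|^2;|u|\ge|\tau|]\le C\mu\omega_\mu$.

Since $r(x+\mu u)=\mu(\tau+u\cdot n)+O(\mu^2|u|^2)$, the first indicator equals $\mathbf 1\{\tau+u\cdot n>0\}$ unless $|\tau+u\cdot n|\le C\mu|u|^2$. Within the shell $j\le|u|<j+1$, this exceptional set has volume at most $C\mu(j+1)^{d+1}$. Summing over $j\ge|\tau|-1$ shows that it contributes $O(\mu\omega_\mu)$. Finally, $\mathbb E[(\mathbf 1\{\tau+u\cdot n>0\}-\mathbf 1\{\tau>0\})u]=\Phi'(\tau)n$. ∎

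**Lemma 3.** *Along a vanishing sequence, suppose $\overline{\mathbb E}|v_k|\le C$ and $\bar\nu$ converges weakly to a law $\nu$ with a density. Then it converges in total variation.*

*Proof.* Let $\nu_k=\mathrm{Law}(x_k)$, so that $\nu_{k+1}=P_\gamma\mathrm{Law}(x_k-\gamma v_k)$. Comparing shifted Gaussians gives
$$\|P_{i\gamma}\nu_{k+1}-P_{(i+1)\gamma}\nu_k\|_{\rm TV}\le\sqrt{\gamma/(i+1)}\;\mathbb E|v_k|.$$
Averaging over $k$ and summing over $i<j$ yields $\|\bar\nu-P_{j\gamma}\bar\nu\|_{\rm TV}\le C\sqrt{j\gamma}+j/N$. Take $j\gamma\to\theta>0$. Weak convergence gives $P_{j\gamma}\bar\nu\to P_\theta\nu$ in total variation. Now let $\theta\to0$. ∎

### B.2 Proof of Theorem 1

Let $\kappa=\gamma/(p^{3/2}\mu^2)$ and $\Lambda=\Lambda_\mu$. We may assume that $\mu$ and $\kappa$ are smaller than a fixed constant and that $N\gamma\ge1$, since otherwise the claim is trivial. Then $s\le\mu$ and $1/N\le\gamma\le p$.

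**Step 1: the estimator.** Put $e_k=g_k-\nabla f_\mu(x_k)$, $e_{-1}=0$ and $m_k=e_k-(1-p)e_{k-1}$. Given the history up to $x_k$, the vector $m_k$ has mean zero. Define the finite quantities
$$Q=\overline{\mathbb E}\big(|e_k|^2-(1-p)|e_{k-1}|^2\big),\qquad\Gamma=\Lambda/\mu+Q/p .$$
Then $\overline{\mathbb E}|e_k|^2\le Q/p$, and $\overline{\mathbb E}|m_k|^2=Q+p(1-p)\overline{\mathbb E}|e_{k-1}|^2\le2Q$. Lemma 2(d) gives $\mathbb E|\zeta(x,u)|^2\le C(1+\omega_\mu(x)/\mu)$. Consequently $\overline{\mathbb E}|v_k|^2\le C\Gamma$ and $\mathbb E|e_0|^2\le C/\mu$.

Conditioning on $I_k$ and bounding variances by second moments gives
$$Q\le Cp\Lambda/\mu+\overline{\mathbb E}|\zeta(x_{k+1},u)-\zeta(x_k,u)|^2,$$
where $u$ is an independent Gaussian. Apply (5) to the pairs $(x_k,x_{k+1})$ and $(x_k+\mu u,x_{k+1}+\mu u)$. We have $\overline{\mathbb E}|x_{k+1}-x_k|^2\le C\gamma\Gamma$ and $\overline{\mathbb P}(\gamma|v_k|>s)\le C\gamma\Gamma$.

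Off the latter event, $|x_{k+1}-x_k|\le t:=s(1+2|\xi_k|)$, and $t$ is independent of $(x_k,u)$. Given $t$, the first indicator from (5) contributes at most $Ct\Lambda_s$. The second contributes at most $Ct\Lambda$: use Lemma 2(b) if $t\le\mu$, and $\delta(x_k)\le t(1+|u|)$ otherwise. Therefore
$$\Gamma\le\frac{C\Lambda}{\mu}+\frac{C}{p\mu^2}\big(\gamma\Gamma+s\Lambda_s\big).\tag{6}$$

To bound $\Lambda_s$, take $s\le t\le\mu$ and $\phi=F_t-F_\mu$. Then $|\nabla\phi|\le C\mu(1+\omega_\mu)$ and $\nabla^2\phi\succeq-(C/\mu)I$, and the same bounds hold for $P_\gamma\phi$. Since $\mathbb E\phi(x_{k+1})=\mathbb EP_\gamma\phi(x_k-\gamma v_k)$, Lemma 2(c) and Cauchy–Schwarz give
$$\frac{C}{N\gamma}\ge\frac{\overline{\mathbb E}[\phi(x_{k+1})-\phi(x_k)]}{\gamma}\ge c\,\frac{\bar\nu(\delta\le t)}t-C\Big(\Lambda+\sqrt{\mu\Lambda\Gamma}+\frac{\gamma\Gamma}\mu\Big).$$
So $\Lambda_s\le C(\Lambda+\sqrt{\mu\Lambda\Gamma}+\gamma\Gamma/\mu)$. Insert this in (6). The terms linear in $\Gamma$ have coefficient at most $C\kappa$ and can be absorbed. Young's inequality then gives $\Gamma\le C(1+\gamma/(p\mu)^2)\Lambda/\mu$, whence
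$$\frac{\gamma\Gamma}{p\mu}\le C(\kappa+\kappa^2)\Lambda\le C\kappa\Lambda .\tag{7}$$

**Step 2: approximate stationarity.** Let $V=\nabla f_\mu+\nabla h$ and $\mathcal L_\mu=\Delta-V\cdot\nabla$. Take $t\in[\mu,1]$ and $\Omega=1+\omega_\mu+\omega_t$. Then $\Omega\le3/\mu$, $|V|\le C\Omega$, $\bar\nu(\Omega)\le C\Lambda$ and $\bar\nu(\Omega^2)\le C\Gamma$.

Call a smooth $\phi$ *admissible* if $|\phi|+|\nabla\phi|\le C$ and $|\nabla^j\phi|\le C\mu^{2-j}\Omega$ for $j=2,3,4$. We claim that then
$$|\bar\nu(\mathcal L_\mu\phi)|\le C\big(\kappa\Lambda+(N\gamma)^{-1}\big).\tag{8}$$

The sequence $\tilde x_k=x_k-\gamma\frac{1-p}pe_{k-1}$ satisfies
$$\tilde x_{k+1}=\tilde x_k-\gamma V(x_k)-(\gamma/p)m_k+\sqrt{2\gamma}\,\xi_k .$$
Write $\Delta_\gamma\phi=(P_\gamma\phi-\phi)/\gamma$. Integrate out $\xi_k$ and expand $P_\gamma\phi$ at $\tilde x_k$. Its Hessian is $O(1/\mu)$ and $m_k$ is centered, so
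$$\frac{\overline{\mathbb E}[\phi(\tilde x_{k+1})-\phi(\tilde x_k)]}\gamma=\overline{\mathbb E}\big[\Delta_\gamma\phi(\tilde x_k)-V(x_k)\cdot\nabla P_\gamma\phi(\tilde x_k)\big]+O\Big(\frac{\gamma\Gamma}{p\mu}\Big).$$
By (4) and Lemma 2(a),
$$|\Delta_\gamma\phi-\Delta\phi|\le\frac{C\gamma\Omega}{\mu^2},\quad|\nabla\Delta_\gamma\phi|\le\frac{C\Omega}\mu,\quad|\nabla^2\Delta_\gamma\phi|\le\frac C{\mu^3},\quad|\nabla P_\gamma\phi-\nabla\phi|\le\frac{C\gamma}{\mu^2}.$$
Hence the bracket on the right differs from $\mathcal L_\mu\phi(x_k)$ by at most
$$C\Big(\frac{\gamma\,\Omega(x_k)}{\mu^2}+\frac{\gamma}{p\mu}\Omega(x_k)|e_{k-1}|+\frac{\gamma^2}{p^2\mu^3}|e_{k-1}|^2\Big).$$
The average of this is $O(\gamma\Gamma/(p\mu))$. The left side telescopes to $O(1/(N\gamma))$, and (7) gives (8).

**Step 3: $\Lambda$ is bounded.** For a smooth function $\alpha(z,r)$, set
$$T[\alpha]=\chi(r)\int_0^r\alpha(z,r')\,e^{J(z)\Phi(r'/\mu)}\,dr' .$$
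In the coordinates $(z,r)$, the Laplacian is $\partial_r^2$ plus first-order and purely tangential terms. Differentiating the exponential produces a term of order $1/\mu$. By Lemma 2(d), it cancels the singular part of $V\cdot\nabla T[\alpha]$.

Take $\alpha=r/\sqrt{t^2+r^2}$ with $\mu\le t\le\min(r_0,1)$. For $1\le j\le3$, the $j$-th $r$-derivatives of $\alpha$ and of the exponential are $O(t^{1-j}\omega_t)$ and $O(\mu^{1-j}\omega_\mu)$. So $T[\alpha]$ is admissible, uniformly in $t$, and
$$\mathcal L_\mu T[\alpha]=\chi\,e^{J\Phi(r/\mu)}\partial_r\alpha+O(1)\ge c\,t^{-1}\mathbf 1\{\delta\le t\}-C .$$
Now (8) gives $\Lambda\le C+C\kappa\Lambda$. Hence $\Lambda\le C$.

**Step 4: conclusion.** Lemma 1 with $W=e^{-J}$ gives $\phi\in\mathcal D_W$ with $\mathcal L\phi=\psi-\pi(\psi)$. Let $\alpha(z)=\partial_n\phi_-$, and put
$$T_0=\chi\,\alpha\int_0^re^{J\mathbf 1\{r'>0\}}dr',\qquad\phi^0=\phi-T_0,\qquad\phi_\mu=P_{\mu^2}\phi^0+T[\alpha].$$
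Both normal derivatives of $\phi^0$ vanish on $\Sigma$. So $\nabla\phi^0$ is Lipschitz, $\partial_r\phi^0=O(\delta)$, and $\phi_\mu$ is admissible. Write $\epsilon=\mu(1+\omega_\mu)$. Off $\Sigma$ we have the following two estimates.

- Since $\Delta\phi^0$ is piecewise smooth, $\Delta P_{\mu^2}\phi^0=\Delta\phi^0+O(\epsilon)$. Also $\nabla P_{\mu^2}\phi^0=\nabla\phi^0+O(\mu)$ and $\mu^{-1}\Phi'(r/\mu)\,\delta=O(\epsilon)$. By Lemma 2(d), $\mathcal L_\mu P_{\mu^2}\phi^0=\mathcal L\phi^0+O(\epsilon)$.
- The difference $T[\alpha]-T_0$ has gradient $O(\epsilon)$ and Laplacian $\chi\alpha\mu^{-1}J\Phi'(r/\mu)e^{J\Phi(r/\mu)}+O(\epsilon)$. The cancellation in Step 3 gives $\mathcal L_\mu T[\alpha]=\mathcal LT_0+O(\epsilon)$.

Thus $\bar\nu(\psi)-\pi(\psi)=\bar\nu(\mathcal L_\mu\phi_\mu)+O(\mu\Lambda)$. Now apply (8) and Step 3. ∎

### B.3 Proof of Proposition 1

Let $k_*$ be the last index $j\le k$ with $I_j=1$. Unrolling the recursion gives
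$$g_k-A_k=\sum_{j=k_*}^{k-1}(A_j-A_j').\tag{9}$$
It follows that $(1+G_{k+1})(g_{k+1}-A_{k+1})=G_k(g_k-A'_k)$. Indeed, both sides vanish if $I_{k+1}=1$, and $G_k=1+G_{k+1}$ otherwise. Substituting this in the definition of $y_{k+1}$ gives (2).

Next, $\mathbb Ea=\mathbb Ea'=\Phi'(\tau)$. So $\mathbb EX_\tau=\Phi'(\tau)$ and $\mathbb E|X_\tau|\le(1+2\mathbb EG)\Phi'(\tau)$, which gives $\int\mathbb EX_\tau^+d\tau=1+\beta<\infty$. If $p=1$, then $X_\tau=a\ge0$.

In general, $X_\tau^-\ge Ga'\mathbf 1\{a=0\}$ and $\mathbb P(a=0)\ge(1-p)\Phi(|\tau|)^{b'}$. Therefore
$$\beta\ge\frac{(1-p)^2}p\int\Phi(|\tau|)^{b'}\Phi'(\tau)\,d\tau=\frac{(1-p)^2}{p}\cdot\frac{2-2^{-b'}}{b'+1},$$
which implies (3). ∎

### B.4 Proof of Theorem 2 and Corollary 2

Define
$$U_k=1+\max_{i\le b\vee b'}\big(|u_k^i|\vee|u_{k+1}^i|\big),\quad K_k=(1+G_k)U_k^2+|\xi_k|,\quad M_k=(1+G_k)\sum_{j=k_*}^kU_j^2 .$$
Every moment of these variables is bounded uniformly in $k$.

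Let $H_k=\{\delta(x_k)\le\mu U_k\}$, the event that a probe from $x_k$ may reach $\Sigma$. Let $B_k=\bigcup_{k_*\le j<k}H_j$, the event that this has already happened since the last refresh. By Lemma 2(d),
$$|A_k|+|A'_k|\le CU_k^2\big(1+\mu^{-1}\mathbf 1_{H_k}\big).\tag{10}$$
With (9), this gives $|y_k-x_k|\le C\gamma M_k$ off $B_k$, and $|v_k|\le CM_k$ off $H_k\cup B_k$.

Suppose $Y_k\ge0$, and the pair $(U_k,Y_k)$ is independent of $x_k$ with a law that does not depend on $k$. Then
$$\overline{\mathbb E}[Y_k;H_k]\le\mu\Lambda_\mu\,\mathbb E[U_0Y_0].\tag{11}$$
An index $j$ lies in $[k_*,k]$ exactly when $j\le k\le j+G_j$. Exchanging sums and using (9)–(11) gives
$$\overline{\mathbb P}(H_k\cup B_k)\le C\mu\Lambda_\mu,\qquad\overline{\mathbb E}|v_k|\le C\Lambda_\mu .\tag{12}$$

Part (a) now follows from Theorem 1, Step 3 of its proof, (12) and Lemma 3. For the rest of this section, assume $\eta:=\mu/s\to0$.

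**Step 1: no mass accumulates at $\Sigma$.** We show that $\Lambda_0\le C$. For $t\le s$, Lemma 2(a,b) gives
$$\mathbb P(\delta(x_{k+1})\le t)\le Ct\,\mathbb E\,\omega_s(x_k-\gamma v_k)\le Ct\,\mathbb E\,\omega_s(x_{k+1}).$$
As $x_0$ has a bounded density, it follows that $\Lambda_0\le C\Lambda_s<\infty$.

Now let $s\le t\le1$. Put $Y_k=F_t(x_k)\mathbf 1_{B_k^c}$, and let $Z_k$ be the indicator of $(H_k\cup B_k)^c$. Since $B_{k+1}\subset H_k\cup B_k$ and $0\le F_t\le\delta$,
$$Y_{k+1}-Y_k\ge Z_k\big(F_t(x_{k+1})-F_t(x_k)\big)-\mu U_k\mathbf 1_{H_k}.$$
The noise $\xi_k$ is independent of $(x_k,v_k,Z_k)$. Also $Z_k\ge I_k-\mathbf 1_{H_k}$, and $I_k$ is independent of $x_k$. Averaging, and using Lemma 2(c) and (11), we get
$$\frac C{N\gamma}\ge\frac ct\big(p\,\bar\nu(\delta\le t)-C\mu\Lambda_0\big)-C-C\eta^2\Lambda_0 .$$
Hence $\Lambda_0\le C\Lambda_s\le C+C\eta\Lambda_0$, so $\Lambda_0\le C$ eventually.

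By (12) and Lemma 3, it remains to identify the weak limit $\nu$ of an arbitrary convergent subsequence. Any such limit has $\nu(\Sigma)=0$.

**Step 2: the density near $\Sigma$ is flat at the scales $s$ and $\mu$.** For $\sigma\in\{s,\mu\}$, let $\lambda^\sigma$ be the image of $\sigma^{-1}\bar\nu|_{\{\delta<r_0\}}$ under $x\mapsto(z,\tau)=(z,r/\sigma)$. Then $\lambda^\sigma(|\tau|\le T)\le CT$ for all $T>0$. Pass to a subsequence along which both measures converge vaguely, to $\lambda^s_\infty$ and $\lambda^\mu_\infty$.

We use the following rule repeatedly. Suppose functions $\Xi$ satisfy $|\Xi|\le C\omega_\sigma$, and $\sigma\,\Xi(z+\sigma\tau n)$ converges locally uniformly on $\{\tau\ne0\}$ to a continuous function $\Xi_\infty(z,\tau)$. Then
$$\bar\nu(\Xi)\to\lambda_\infty^\sigma(\Xi_\infty).\tag{13}$$
This holds because, by Step 1, the regions $\delta<\sigma/T$ and $\delta>\sigma T$ contribute $O(1/T)$.

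We claim that for some finite measure $\vartheta$ on $\Sigma$,
$$\lambda^s_\infty=\lambda^\mu_\infty=\vartheta(dz)\,d\tau .\tag{14}$$

Take $\psi\in C_c^\infty(\Sigma\times\mathbb R)$ and set $\psi^\sigma=\sigma^{-1}\psi(z,r/\sigma)$. By Lemma 2(a,b), $|P_\gamma\psi^\sigma|+s|\nabla P_\gamma\psi^\sigma|\le C\omega_s$. Therefore
$$\big|P_\gamma\psi^\sigma(x_k-\gamma v_k)-P_\gamma\psi^\sigma(x_k)\big|\le Cs^{-1}(1-Z_k)+CM_k^3\,s\,\omega_s(x_k).$$
By (12) and Cauchy–Schwarz, the average of the right side is $O(\eta+\sqrt s)$. Shifting the time index by one costs $O(1/(Ns))$. Hence $\lambda^\sigma(\psi)=\bar\nu(P_\gamma\psi^\sigma)+o(1)$.

After rescaling by $s$ around $z$, the surface $\Sigma$ converges to its tangent plane, uniformly in $z$. Let $q_\theta$ be the $\mathcal N(0,2\theta)$ density. Since $\mu=o(s)$, locally uniformly,
$$sP_\gamma\psi^s(z+s\tau n)\to(\psi(z,\cdot)*q_1)(\tau),\qquad sP_\gamma\psi^\mu(z+s\tau n)\to q_1(\tau)\int\psi(z,\tau')\,d\tau'.$$

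By (13), the first limit shows that $\lambda_\infty^s$ is invariant under convolution with $q_1$ in $\tau$. Integrating out $z$ against a smooth nonnegative function gives a tempered measure on $\mathbb R$ with the same invariance. Its Fourier transform is supported at the origin, so it has a polynomial density. Its mass on $[-T,T]$ is $O(T)$, so that density is constant. Thus $\lambda^s_\infty=\vartheta(dz)\,d\tau$. The second limit and (13) then give $\lambda_\infty^\mu(\psi)=\iint\psi\,d\tau\,d\vartheta$, which proves (14).

**Step 3: removing the memory.** Fix a continuous, piecewise smooth $\phi$, and let $w_k=y_{k+1}-y_k$. We claim that
$$\gamma^{-1}\,\overline{\mathbb E}\big[\phi(x_k+w_k)-\phi(x_k)\big]\to0 .\tag{15}$$
With $y_k$ in place of $x_k$, the sum telescopes to $O(1/(N\gamma))$. So it suffices to prove $\overline{\mathbb E}S_k=o(\gamma)$, where
$$S_k=|\phi(y_k+w_k)-\phi(y_k)-\phi(x_k+w_k)+\phi(x_k)| .$$

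*On $B_k$.* Here we use $S_k\le C|w_k|\le CK_k(s+(\gamma/\mu)\mathbf 1_{H_k})$. Condition on everything except $\xi_{k-1}$, which determines $B_k$, $K_k$ and $U_k$. By Lemma 2(b), $H_k$ then has probability at most $C\eta U_k$. Since $\eta\gamma/\mu=s$, we get $\mathbb E[S_k;B_k]\le Cs\,\mathbb E[K_k^2;B_k]$. Exchange sums and apply (11) with $Y_j=\sum_{k=j+1}^{j+G_j}K_k^2$. This gives $\overline{\mathbb E}[S_k;B_k]\le Cs\mu=C\eta\gamma$.

*Off $B_k$.* Here $S_k\le C\gamma M_k$. If also $\delta(x_k)>|w_k|+C\gamma M_k$, then all four points lie in a ball that avoids $\Sigma$, and $S_k\le C\gamma M_k|w_k|$. Under $\overline{\mathbb P}$, the quantity $|w_k|+\gamma M_k$ tends to zero in probability, while $\bar\nu(\delta\le t)\le Ct$. So $S_k\mathbf 1_{B_k^c}/\gamma\to0$ in probability. It is bounded in $L^2$, so its mean tends to zero. This proves (15).

**Step 4: the limit equation.** Split (15) as $E_1+E_2+E_3$. The first term is $E_1=\bar\nu(P_\gamma\phi-\phi)/\gamma$. The terms $E_2$ and $E_3$ are the averages of
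$$\gamma^{-1}\big[\phi(x_k+w_k)-\phi(x_k+\sqrt{2\gamma}\,\xi_k)\big]$$
on $H_k^c$ and on $H_k$, respectively.

*The term $E_1$.* The distributional Laplacian of $\phi$ is its pointwise Laplacian plus the surface measure $(\partial_n\phi_+-\partial_n\phi_-)\,dS$. Insert this in (4) and divide by $\gamma$. The pointwise part gives bounded functions that converge to $\Delta\phi$ locally uniformly off $\Sigma$.

For the surface part, Lemma 2(b) gives $P_\theta(dS)\le C\omega_{\sqrt\theta}\le C(s/\sqrt\theta)\,\omega_s$. So (13) applies with $\sigma=s$ and $\Xi_\infty=(\partial_n\phi_+-\partial_n\phi_-)\int_0^1q_\theta(\tau)\,d\theta$. By (14),
$$E_1\to\nu(\Delta\phi)+\int_\Sigma(\partial_n\phi_+-\partial_n\phi_-)\,d\vartheta .$$

*The term $E_2$.* Its integrand is bounded by $CK_k$. Away from $\Sigma$ we have $\zeta(x,u)\to(\nabla f\cdot u)u$, so the limit of $D_k$ has conditional mean $\nabla f(x_k)$. Since $\bar\nu(\delta\le t)\le Ct$, dominated convergence gives $E_2\to-\nu(\nabla(f+h)\cdot\nabla\phi)$.

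*The term $E_3$ when $\mu=O(\gamma)$.* By (12), $|E_3|\le C_0\|\phi\|_\infty\,\mu/\gamma$, where $C_0$ does not depend on $\phi$. Therefore
$$|\nu(\mathcal L\phi)|\le C_0\|\phi\|_\infty\limsup(\mu/\gamma)\qquad\text{for all }\phi\in\mathcal D_1 .\tag{16}$$
With Lemma 1, this proves part (c).

*The term $E_3$ when $\ell:=\gamma/\mu\to0$.* Dropping $\sqrt{2\gamma}\,\xi_k$ and $\gamma\nabla h$ changes $E_3$ by $O(s\mu/\gamma)=O(\eta)$. The index $k=0$ contributes $O(1/N)$. So $E_3=\bar\nu(\Xi)+o(1)$, where
$$\Xi(x)=\gamma^{-1}\,\mathbb E\big[(\phi(x-\gamma D_1)-\phi(x))\mathbf 1_{H_1}\ \big|\ x_1=x\big].$$
By (10), $|\Xi|\le C\omega_\mu$. At $x=z+\mu\tau n$ with $\tau\neq0$, for almost every $u$,
$$\mu\,\zeta(x,u)\to J(z)\big(\mathbf 1\{\tau+u\cdot n>0\}-\mathbf 1\{\tau>0\}\big)u .\tag{17}$$
This also holds when $(z,\tau)$ varies along a convergent sequence.

Hence $\mu D_1$ converges to a vector that vanishes off $H_1$. Its normal component has the law of $J(z)X_\tau$, and its tangential component has mean zero by symmetry. We have $\gamma D_1=\ell\cdot\mu D_1$, where $\ell\to0$ and $|x-z|/\ell=\eta^2|\tau|\to0$. So the difference quotient of $\phi$ converges to its one-sided directional derivative at $z$. Dominated convergence gives, locally uniformly on $\{\tau\ne0\}$,
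$$\mu\,\Xi(z+\mu\tau n)\to J(z)\big(\partial_n\phi_+\,\mathbb EX_\tau^--\partial_n\phi_-\,\mathbb EX_\tau^+\big).$$

Apply (13), (14) and Proposition 1, and add the three terms:
$$\nu(\mathcal L\phi)+\int_\Sigma\Big[(1+\beta J)\,\partial_n\phi_+-\big(1+(1+\beta)J\big)\,\partial_n\phi_-\Big]d\vartheta=0 .$$
The bracket vanishes for $\phi\in\mathcal D_{R(J)}$. Lemma 1 gives $\nu=\pi_{R(J)}$, which proves part (b). ∎

**Proof of Corollary 2.** The proof of part (b) used only three properties of $\zeta$: the bound (10), the limit $(\nabla f\cdot u)u$ away from $\Sigma$, and (17). The modified estimator has the first two because $f$ is bounded, $\Psi$ is $C^1$, $\Psi(0)=0$ and $\Psi'(0)=1$. As $\Psi$ is odd, it satisfies (17) with $\Psi(J)$ in place of $J$. So the limit is $\pi_{R(\Psi(J))}$.

If $p=1$, then $R(e^J-1)=e^{-J}$. If $p<1$, then $R(\Psi(J))>\beta/(1+\beta)\ge e^{-J}$ wherever $J\ge\log(1+1/\beta)$. ∎

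### B.5 Proof of Theorem 3

Sufficiency is Theorem 2(a). If $\mu/s\not\to\infty$, some subsequence falls into one of the three cases below. If $\liminf\mu/s=0$, some subsequence falls into one of the first two.

**Case 1: $\mu/s\to0$ and $\mu/\gamma\to\infty$.** Here $R(J)\ge1/(1+J)>e^{-J}$, so the limit in Theorem 2(b) is not $\pi$.

**Case 2: $\mu=O(\gamma)$.** Every limit point satisfies (16). For smooth $\phi$, integration by parts gives
$$\pi(\mathcal L\phi)=\int_\Sigma(\pi_--\pi_+)\,\partial_n\phi\,dS .\tag{18}$$
This is unbounded on the functions $\chi(r)\sin(jr)$, $j\ge1$. So $\pi$ is not a limit point.

**Case 3: $\mu/s$ has a positive finite limit.** Let $D$ be a coordinate slab occupying half of $\mathbb T$. Take $h=0$ and $f=J\mathbf 1_D$ with a constant $J\ge1$, and suppose that $\bar\nu\to\pi$ weakly. We derive a contradiction for large $J$. Below, $c$ and $C$ do not depend on $J$, although the $o(1)$ terms may.

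*Neighboring layers have comparable mass.* Let $\Sigma_i=\{is\le r<(i+1)s\}$ and $a_i=(\bar\nu(\Sigma_i)+2/N)/s$. A refresh in which no probe changes side gives $g_k=0$, so $\mathbb P(g_k=0\mid x_k)\ge p\,4^{-b}$. On that event the next step is purely Gaussian. Hence $\bar\nu(\Sigma_{i\pm1})+1/N\ge c\,\bar\nu(\Sigma_i)$, where we may take $c\le\frac12$. So $a_{i\pm1}\ge c\,a_i$, and
$$a_i\le e^{C|i-j|}a_j\qquad\text{for }|i|,|j|\le2r_0/s.\tag{19}$$

*The layers carry little mass.* Fix an integer $L\ge1$, and let $\phi=\chi(r)(r-Ls)^+$. By (4),
$$(P_\gamma\phi-\phi)/\gamma\ge c\,s^{-1}\mathbf 1_{\Sigma_L}-C\mathbf 1_D-o(1),$$
with $c,C$ independent of $L$. Telescoping $\phi(x_k)\mathbf 1\{g_k=0\}$ therefore gives
$$o(1)\ge c\,a_L-C\bar\nu(D)-\gamma^{-1}\,\overline{\mathbb E}\big[\phi(x_{k+1});\ g_k=0,\ g_{k+1}\ne0\big].$$

On the last event, a probe $u_{k+1}^i$ reaches $\Sigma$ from $x_k$ or from $x_{k+1}$. So both $\delta(x_k)$ and $\delta(x_{k+1})$ are at most $sY_k$, where $Y_k=C(U_k+|\xi_k|)$ is independent of $x_k$ and has Gaussian tails. In particular $\phi(x_{k+1})\le sY_k\mathbf 1\{Y_k\ge L\}$. By (19), the last term is at most
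$$\mathbb E\big[Y_0\,s^{-1}\bar\nu(\delta\le sY_0);\ Y_0\ge L\big]\le a_L\,\mathbb E\big[Ce^{CY_0};\ Y_0\ge L\big]+o(1).$$
Choose $L$, independently of $J$, so that the expectation on the right is at most $c/2$. Then
$$\limsup a_L\le C\pi(D)\le Ce^{-J}.\tag{20}$$

*That mass is too small to sustain the jump.* Take the smooth function $\phi=\chi(r)\,r$. In the present case $D_k=0$ off $H_k$, and $\gamma|D_k|+|y_k-x_k|\le CJsM_k$. Taylor expansion in (2) gives
$$\frac{\mathbb E[\phi(y_{k+1})-\phi(y_k)]}\gamma=\mathbb E\big[\Delta\phi(x_k)-D_k\cdot\nabla\phi(x_k)\big]+O\big(Js+J^2\,\mathbb E[M_k^2;H_k]\big).$$
We have $\mathbb E[D_k\mid x_k]=\nabla f_\mu(x_k)$. Also $\overline{\mathbb P}(H_k)\to0$, because $\pi(\Sigma)=0$. Averaging over $k$ yields
$$\pi(\Delta\phi)=\lim\bar\nu(\nabla f_\mu\cdot\nabla\phi).$$

By (18), the left side is at least $c$. On the right, $|\nabla f_\mu|\le CJs^{-1}e^{-c\delta^2/s^2}$. So (19) and (20) bound it by
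$$CJ\limsup\sum_{|i|\le r_0/s}e^{-ci^2}a_i\le CJe^{-J}.$$
Thus $c\le CJe^{-J}$, which is false for large $J$. ∎
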